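\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\QR}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\renewcommand{\O}{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf On the optimal running time of noiseless\\ switching linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simple branching algorithm decides in $n^{nd}$ steps, up to a polynomial factor, whether data of dimension $d$ can be fitted exactly by a switching linear model with $n$ modes. We show that, under the Exponential Time Hypothesis, $n^{cnd}$ steps are necessary for an absolute constant $c>0$. The same constant works for every fixed $d\geq 3$ and for every fixed $n\geq 2$. The bound applies to all approximation algorithms for the noisy problem, whatever their ratio. Its proof also shows that covering points by $n$ hyperplanes has complexity $n^{\Theta(n)}$ in every fixed dimension from four on.
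\end{abstract}

\section{Introduction}
\label{sec:intro}

Switching linear regression is the basic problem in the identification of systems that jump between several linear behaviors at unknown times \cite{Paoletti07}. Given $N$ data points $(\g x_i,y_i)\in\QR^d\times\QR$ and a number of modes $n$, it consists in solving
\begin{equation}\label{eq:min}
 \min_{\g w_1,\dots,\g w_n\in\QR^d}\ \frac1N\sum_{i=1}^N\ \min_{j\in[n]}\ \ell(y_i-\g w_j^T\g x_i),
\end{equation}
where $[n]=\{1,\dots,n\}$ and the nonnegative loss $\ell$ vanishes only at $0$. Lauer \cite{Lauer16} proved that \eqref{eq:min} is NP-hard. He also gave an algorithm that is polynomial in $N$ for fixed $n$ and $d$, and proposed approximation schemes as a way around its exponential cost in these two parameters. This note asks how large the cost in $n$ and $d$ has to be.

Any algorithm with a multiplicative guarantee for \eqref{eq:min} must recognize the instances whose minimum is zero. We identify a data point with the equation $\g w^T\g x_i=y_i$, and say that a set of vectors \emph{fits} the data if every equation is satisfied by at least one of them.

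\begin{problem}[Noiseless switching regression]\label{pb:fit}
Given a data set in $\QR^d\times\QR$ and an integer $n$, decide whether some $\g w_1,\dots,\g w_n\in\QR^d$ fit the data.
\end{problem}

Problem~\ref{pb:fit} is solved in \cite{Lauer16} by testing $\O(N^{nd})$ candidates. Geometrically, it asks for a cover of a point set by $n$ nonvertical hyperplanes, so the branching method of Langerman and Morin \cite{Langerman05} solves it in time $n^{nd}L^{\O(1)}$, where $L$ is the bit size of the input. Later algorithms for covering by lines and hyperplanes \cite{Wang10,Afshani16} are faster, but their exponent is still of order $nd\log n$. Tree search has also been used to identify switched systems under bounded noise \cite{Berger22}.

The known lower bounds are much smaller. The problem is NP-hard for $n=2$ \cite{Yi14,Lauer16} and for $d=2$ \cite{Megiddo82}. Under the Exponential Time Hypothesis (ETH), the reductions of \cite{Lauer16} and \cite{Kratsch16} give the bounds $2^{\Omega(d)}$ and $2^{\Omega(n)}$. Bentert et al.\ \cite{Bentert26} exclude time $N^{o(n)}$ for the exact least-squares fit of $n$ lines, but their instances have a positive minimum, and the result concerns neither Problem~\ref{pb:fit} nor approximation. To our knowledge, nothing so far excluded an algorithm running in time $2^{\O(n)}L^{\O(1)}$ in each fixed dimension.

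We close this gap for all $d\geq3$ by showing that the exponent $nd\log n$ is optimal. The difficulty lies in the factor $\log n$. The usual proofs of such bounds \cite{Lokshtanov18} use $n$ small gadgets, each of which selects one value out of $n$. No such gadget exists here: in fixed dimension, the branching algorithm shows that a bounded number of modes can fit a data set in only a bounded number of essentially different ways. The modes must therefore make their choices collectively. We place the vertices of a graph on a thin grid, so that an unknown vertex cover splits almost entirely into collinear groups of about $\log n$ vertices. Two parameters of a mode then select a whole group.

Section~\ref{sec:main} states the result. Section~\ref{sec:tiling} proves that the groups exist. Sections~\ref{sec:high} and~\ref{sec:three} give the reductions for large dimension and for $d=3$.

\section{Time complexity wrt.\ $n$ and $d$}
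\label{sec:main}

\begin{assumption}[ETH \cite{Impagliazzo01}]\label{ass:eth}
For some $\delta_0>0$, the satisfiability of 3-CNF formulas with $m$ variables cannot be decided in time $\O(2^{\delta_0 m})$.
\end{assumption}

\begin{theorem}\label{thm:main}
Problem~\ref{pb:fit} can be solved in time $n^{nd}L^{\O(1)}$. Under Assumption~\ref{ass:eth}, there is a constant $c>0$ such that it cannot be solved in time $n^{cnd}L^{\O(1)}$. This remains true, with the same $c$, if the problem is restricted to any fixed $d\geq3$ or to any fixed $n\geq2$.
\end{theorem}

\begin{corollary}\label{col:approx}
The lower bound of Theorem~\ref{thm:main} holds for every algorithm that approximates \eqref{eq:min} within a finite factor, even if that factor depends on the input.
\end{corollary}

The lower bound comes from the following problem.

\begin{problem}[Cubic vertex cover]\label{pb:vc}
Given a 3-regular graph $G=(V,E)$ with $\nu$ vertices and an integer $k\leq\nu$, decide whether some set of at most $k$ vertices meets every edge.
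\end{problem}

Under Assumption~\ref{ass:eth}, there is a $\delta>0$ such that Problem~\ref{pb:vc} cannot be solved in time $\O(2^{\delta\nu})$. For maximum degree three, this is shown in \cite{Impagliazzo01,Johnson99}. To supply a missing edge at a vertex, join it to the new vertex of a copy of $K_4$ with one subdivided edge. This raises the minimum size of a cover by exactly three.

We call \emph{$\epsilon$-reduction} a deterministic algorithm that, for all large enough $\nu$, maps $(G,k)$ in time $2^{\epsilon\nu}\nu^{\O(1)}$ to a list of instances of Problem~\ref{pb:fit}, each of size $\nu^{\O(1)}$, such that $(G,k)$ is a positive instance if and only if the list contains one. Theorem~\ref{thm:main} follows from the next statement, which is unconditional and also lets $n$ and $d$ grow together.

\begin{theorem}\label{thm:red}
For every $\epsilon>0$, there are a constant $C$ and an $\epsilon$-reduction which, given in addition any $n\geq2$ and $d\geq3$ with $C\nu\leq nd\ln n\leq\nu^2$, outputs only instances with $n$ modes in dimension $d$.
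\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is the argument of \cite{Langerman05}. Keep a consistent linear system for each mode, initially empty. If every data equation is implied by one of the systems, accept. Otherwise, take an equation that is implied by none, and branch over the systems to which it can be added consistently. Each step increases the sum of the ranks, so the search tree has depth at most $nd$ and degree at most $n$.

For the lower bound, apply Theorem~\ref{thm:red} with $\epsilon=\delta/3$ and let $c=\delta/(10C)$. Fix one of $n$ and $d$, and take the least value of the other for which $nd\ln n\geq C\nu$. For large $\nu$, we have $nd\ln n\leq2C\nu$, so that $n^{cnd}\leq 2^{\delta\nu/3}$. An algorithm with the excluded running time would thus solve Problem~\ref{pb:vc} in time $2^{2\delta\nu/3}\nu^{\O(1)}$.
\end{proof}

All our reductions confine the modes to prescribed affine subspaces.

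\begin{lemma}\label{lem:pin}
Let $T\subset\QR^d$ be the set of common zeros of affine functions $f_0,\dots,f_{h-1}$. Then $n$ vectors fit the equations
\[
 \sum_{l=0}^{h-1}\alpha^l f_l(\g w)=0,\qquad \alpha\in[nh],
\]
if and only if one of them belongs to $T$.
\end{lemma}
\begin{proof}
A vector of $T$ satisfies all the equations. Any other vector satisfies at most $h-1$ of them.
\end{proof}

We refer to the addition of these equations as \emph{pinning} $T$, and use it in two ways.
\begin{itemize}
\item[(P1)] If $T_1,\dots,T_n$ are pairwise disjoint, pinning all of them gives an instance that is positive if and only if the original data are fitted by some $\g w_1\in T_1,\dots,\g w_n\in T_n$.
\item[(P2)] The dimension and the number of modes can be increased without changing the answer. For the dimension, append zeros to the $\g x_i$'s. To go from $n'$ to $n$ modes, delete any equation $0=0$ and pin $n-n'$ distinct single vectors that satisfy no data equation. Such vectors are found among the $[\alpha,\alpha^2,\dots,\alpha^d]^T$, $\alpha=1,2,\dots$, since each equation rules out at most $d$ of them.
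\end{itemize}

Theorem~\ref{thm:red} combines three reductions. The first is a variant of those of \cite{Yi14,Lauer16}. The other two are proved in Sect.~\ref{sec:high} and~\ref{sec:three}.

\begin{proposition}\label{prop:two}
Problem~\ref{pb:vc} reduces in polynomial time to an instance with two modes in dimension $5\nu/2$.
\end{proposition}
\begin{proof}
Take a coordinate $w_l$ for each $l\in V\cup E$. The equations $w_l=0$ and $w_l=1$, for all $l$, force the two vectors to be binary and complementary. Pin the subspace defined by $\sum_{u\in V}w_u=k$ and by $w_u+w_v-w_e=1$ for all edges $e=uv$. It contains a binary vector if and only if $G$ has a cover of size $k$.
\end{proof}

\begin{proposition}\label{prop:high}
For every $\epsilon>0$, there are constants $n_0,C_1$ and an $\epsilon$-reduction which, given in addition $n\in[n_0,\nu]$, outputs instances with at most $n$ modes in dimension at most $12+C_1\nu/(n\ln n)$.
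\end{proposition}

\begin{proposition}\label{prop:three}
For every $\epsilon>0$, there are a constant $C_2$ and an $\epsilon$-reduction which outputs instances with at most $C_2\nu/\ln\nu$ modes in dimension $3$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Let $C=\max\{3n_0\ln n_0,\ 2C_1,\ 24C_2\}$ and let $\nu$ be large. By (P2), it suffices to use at most $n$ modes and at most $d$ dimensions.

If $n<n_0$, then $d\geq3\nu$ and Proposition~\ref{prop:two} applies. If $n\geq n_0$ and $d\geq24$, apply Proposition~\ref{prop:high} with $\min\{n,\nu\}$ modes. The resulting dimension is at most $12+\max\{d/2,\ C_1/\ln\nu\}\leq d$. Finally, if $d<24$, then $n\ln n\geq C_2\nu$. This implies $n\geq C_2\nu/\ln\nu$, and Proposition~\ref{prop:three} applies.
\end{proof}

\begin{remark}
For $n\geq3$, and with a smaller $c$, the lower bound also holds when the data must form a single trajectory of a switched FIR system, i.e., when $\g x_i=[u_i,\dots,u_{i-d+1}]^T$ for a scalar input $u$. Take an instance with $n-1$ modes, in which we may assume that all $\g x_i\neq\g 0$. Make all outputs nonzero by adding a suitable $\g v^T\g x_i$ to them, and pin the vector $\g 0$ as an extra mode. Then feed the regression vectors one after the other into the input, and assign the output $0$ to every window that straddles two of them. The extra mode fits these windows and none of the original points.
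\end{remark}

\section{Splitting a random set into lines}
\label{sec:tiling}

Consider the grid with columns $0,\dots,r-1$ and rows $0,\dots,M-1$. A \emph{tile} is a subset of this grid of the form $\{(i,a+bi):0\leq i<r\}$ with integers $a,b\geq0$. Thin grids of this kind are Elekes' example of point sets with many rich lines \cite{Elekes02}. We need a random subset of the grid to be almost a disjoint union of tiles, with $r$ as large as a constant times $\ln M$.

\begin{lemma}\label{lem:tiling}
Let $0<\eta<1$ and $\gamma=\eta/500$. The following holds for all large enough primes $M$, all $3\leq r\leq\gamma\ln M$ and all $0\leq m\leq M$. If $S$ is formed by choosing a uniformly random set of $m$ points independently in each column, then, with probability at least $1-1/M$, $S$ contains at least $m-\eta M$ pairwise disjoint tiles.
\end{lemma}

The proof follows the standard analysis of random greedy packings \cite{Rodl85,Bennett19}; see also \cite{Alon03} for sets of growing size. We give it in full because the dependence on $r$ is essential. It uses Freedman's inequality \cite{Freedman75}: if a martingale starts at $0$, has increments at most $B$ in absolute value, and has conditional variances summing to at most $W$, then its absolute value ever reaches $\lambda$ with probability at most $2\exp(-\lambda^2/(2W+2B\lambda))$.

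\begin{proof}
We may assume $m\geq\eta M$. Let $\kappa=\eta/2$ and $s=\lfloor\sqrt M\rfloor$. A \emph{cyclic tile} is a set $\{(i,\ a+bi \bmod M):0\leq i<r\}$ with $0\leq a<M$ and $0\leq b<s$. Every point lies in exactly $s$ cyclic tiles. Since $M$ is prime, two cyclic tiles share at most one point.

\emph{Initial degrees.} Fix a point $v$ and reveal the other columns one at a time, keeping the cyclic tiles through $v$ whose revealed points are all in $S$. These meet the next column in distinct points. Hence the number that survive it is hypergeometric, with mean $m/M$ times their current number. By Hoeffding's inequality \cite{Hoeffding63}, it deviates from this mean by more than $s^{0.6}$ with probability at most $2\exp(-2s^{0.2})$. So, with probability at least $1-1/M$, the number of cyclic tiles through $v$ contained in $S$ is within $rs^{0.6}\leq s^{2/3}$ of $s(m/M)^{r-1}$ for every $v\in S$. Fix such a set $S$.

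\emph{The greedy process.} Repeatedly remove a uniformly random cyclic tile among those \emph{available}, i.e., contained in what remains of $S$. After $j$ steps, each column has $m_j=m-j$ points left. Let $X_v(j)$ be the number of available cyclic tiles through a remaining point $v$, and let
\[
 D_j=s\,(m_j/M)^{r-1},\qquad \Delta_j=1+\max_{v\text{ remaining}}|X_v(j)-D_j| .
\]
Stop at $J=\lfloor m-\kappa M\rfloor$, or earlier as soon as $\Delta_j>s^{3/4}$. For $j\leq J$, we have $m_j\geq\kappa M$ and $D_j\geq s\kappa^r\geq sM^{-1/250}\geq s^{0.9}$. Before the process stops, $\Delta_j/D_j$ is therefore at most $1/10$, and the number of available cyclic tiles is $m_j(D_j\pm\Delta_j)>0$.

Let $Y_v(j)=X_v(j)-X_v(j+1)$ if step $j+1$ is performed and $v$ remains after it, and let $Y_v(j)=0$ otherwise. Each removed point lies on at most one cyclic tile through $v$, so $0\leq Y_v(j)\leq r$. Suppose that the process has not stopped at $j$ and that $v$ remains. For an available $\tau\ni v$, the number of choices that destroy $\tau$ without removing $v$ is exactly $\sum_{v'\in\tau\setminus\{v\}}(X_{v'}(j)-1)$. The conditional expectation of $Y_v(j)$ given the past is thus
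\[
 \overline Y_v(j)=\frac{(r-1)(D_j\pm\Delta_j)^2}{m_j(D_j\pm\Delta_j)}=\frac{r-1}{m_j}\,(D_j\pm4\Delta_j).
\]
On the other hand, $D_j-D_{j+1}$ differs from $(r-1)D_j/m_j$ by at most $sr^2/m_j^2\leq r/m_j$. Hence
\begin{equation}\label{eq:drift}
 \left|\overline Y_v(j)-(D_j-D_{j+1})\right|\leq\frac{5r}{\kappa M}\,\Delta_j .
\end{equation}
In all other cases, the conditional expectation $\overline Y_v(j)$ is zero.

The martingale $\sum_{l<j}(Y_v(l)-\overline Y_v(l))$ has increments bounded by $r$. Its conditional variances are at most $r\overline Y_v(l)\leq2r^2s/(\kappa M)$, so they sum to at most $2r^2s/\kappa$. By Freedman's inequality, it reaches $s^{2/3}$ in absolute value with probability at most $\exp(-s^{1/4})$. There is therefore a run in which this happens for no $v$. In that run, \eqref{eq:drift} gives
\[
 \Delta_j\leq3s^{2/3}+\frac{5r}{\kappa M}\sum_{l<j}\Delta_l
\]
for all $j$ up to and including the stopping time. By induction,
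\[
 \Delta_j\leq3s^{2/3}\Big(1+\frac{5r}{\kappa M}\Big)^j\leq 3s^{2/3}e^{5r/\kappa}\leq3s^{2/3}M^{1/50}\leq s^{3/4}.
\]
So the run does not stop early, and it yields $J$ disjoint cyclic tiles. They have distinct values of $a$, and those with $a<M-rs$ are tiles. This leaves at least $J-rs\geq m-\eta M$ tiles.
\end{proof}

\section{Hardness in large dimension}
\label{sec:high}

Gaining a logarithmic factor by grouping the vertices of a sparse graph is an idea used in \cite{Cygan17} for graph homomorphisms. There, the groups are fixed by the reduction. Here, they are tiles that depend on the unknown solution, and the reduction only guesses how many there are and which vertices they leave out.

\begin{proof}[Proof of Proposition~\ref{prop:high}]
Choose $\eta$ so small that $V$ has at most $2^{\epsilon\nu/2}$ subsets of size at most $6\eta\nu$. Let $\gamma$ be as in Lemma~\ref{lem:tiling}, and let $n_0$ be large enough in terms of $\epsilon$ and $\eta$. Take a prime $M\in[\sqrt n/2,\sqrt n]$ and set
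\[
 t=\lfloor\gamma\ln M\rfloor\geq\frac\gamma3\ln n,\qquad H=\Big\lfloor\frac n{4M}\Big\rfloor\geq\frac n{8M}.
\]

\emph{Layout.} Compute a proper coloring $\chi:V\to[4]$. Cut each color class into groups of $tM$ vertices, the last one possibly incomplete, and write each group into a grid with $t$ columns and $M$ rows. These grids have at most $\nu+4tM\leq2\nu$ cells in total. Stack the grids of each color on top of each other, $H$ at a time, to form \emph{sheets} with $t$ columns and at most $HM$ rows. The number of sheets is $P\leq4+8\nu/(tn)$.

\emph{Enumeration.} The list has one instance for each choice of
\begin{itemize}
\item a permutation $\pi$ of the $tM$ cells of a grid, which is applied to all the grids;
\item a set $R\subset V$ with $|R|\leq6\eta\nu$;
\item an integer $n_p\in[0,HM]$ for each sheet $p$, subject to
\begin{equation}\label{eq:budget}
 |R|+t\sum_p n_p\leq k .
\end{equation}
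\end{itemize}
Since $tM\leq\sqrt\nu\ln\nu$, there are $2^{o(\nu)}$ permutations. There are at most $n^P\leq\nu^4\exp(24\nu/(\gamma n))$ choices of the $n_p$'s. For large $n_0$, the total is at most $2^{\epsilon\nu}$.

\emph{The instance.} Let $p(u)$, $i_u$ and $h_u\geq0$ be the sheet, column and row of a vertex $u$ after $\pi$ is applied. The vector $\g w$ has coordinates $g_1,\dots,g_4$, and two coordinates $a_p,b_p$ for each sheet. Its dimension is $4+2P\leq12+48\nu/(\gamma n\ln n)$. Define
\[
 F_u(\g w)=g_{\chi(u)}h_u-a_{p(u)}-b_{p(u)}i_u .
\]
For each edge $uv$ with no endpoint in $R$, include the equation
\begin{equation}\label{eq:edge}
 F_u(\g w)+F_v(\g w)+\sum_{l\in[4]\setminus\{\chi(u),\chi(v)\}}g_l=0 .
\end{equation}
There are $4HM\leq n$ modes, indexed by $(l,j)\in[4]\times[HM]$. A sheet $p$ is \emph{active} for $(l,j)$ if it has color $l$ and $j\leq n_p$. The subspace $T_{l,j}$ is defined by
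\begin{itemize}
\item $g_l=j$, and $g_{l'}=0$ for $l'\neq l$;
\item $(a_p,b_p)=(0,0)$ for the sheets whose color is not $l$;
\item $(a_p,b_p)=(-1,0)$ for the inactive sheets of color $l$.
\end{itemize}
The first condition makes these subspaces pairwise disjoint, and we pin them as in (P1).

Let $\g w\in T_{l,j}$. If neither $u$ nor $v$ has color $l$, the left-hand side of \eqref{eq:edge} is $j\neq0$. If $u$ has color $l$, it equals $F_u(\g w)$, which is $jh_u+1\neq0$ when $p(u)$ is inactive. In other words, the mode draws an arbitrary nonvertical line $h=(a_p+b_pi)/j$ in each of its active sheets, and it satisfies \eqref{eq:edge} if and only if one of these lines passes through $u$ or $v$.

\emph{From a fit to a cover.} A nonvertical line contains at most $t$ vertices. If the data are fitted, then $R$ and the vertices on the $\sum_pn_p$ lines form a vertex cover. By \eqref{eq:budget}, its size is at most $k$.

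\emph{From a cover to a fit.} Let $U$ be a cover of size at most $k$, let $\pi$ be uniformly random, and consider one grid. By Hoeffding's inequality, with probability at least $1-1/M$, the numbers of vertices of $U$ in its columns differ by at most $\eta M$. Given these numbers, the positions of $U$ in the different columns are independent uniform subsets. Let $m$ be the smallest of the numbers, keep $m$ random vertices of $U$ in each column, and apply Lemma~\ref{lem:tiling} with $r=t$. With probability at least $1-2/M$ overall, disjoint tiles contained in $U$ cover all but $2\eta tM$ of the vertices of $U$ in the grid.

The expected number of vertices of $U$ left out of a largest family of such tiles is thus at most $2\eta tM+2t\leq3\eta tM$ per grid. Hence some $\pi$ leaves out at most $6\eta\nu$ vertices in total. Let $R$ be the set of these vertices, and let $n_p\leq HM$ be the number of tiles in sheet $p$. The left-hand side of \eqref{eq:budget} is then $|U|\leq k$, and drawing one line along each tile fits the data.
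\end{proof}

\section{Hardness in dimension three}
\label{sec:three}

We now write a point $(x,z,y)$ of space for the data point with regression vector $[1,x,z]^T$ and output $y$, so that a mode is a nonvertical plane. As in the planar reduction of \cite{Kratsch16}, vertices become lines and edges become intersection points. A tile will become a set of $t$ parallel coplanar lines. Lines constrained in this way do not meet as $G$ requires, so we first subdivide the edges.

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Let $G'$ be obtained by replacing each edge $e=uv$ with a path $u,(u,e),(v,e),v$. We call the new vertices \emph{ports}. The graph $G'$ has $4\nu$ vertices, and it has a cover of size at most $k'=k+|E|$ if and only if $G$ has one of size at most $k$ \cite{Poljak74}. Choose $\eta$ so small that $G'$ has at most $2^{\epsilon\nu/2}$ vertex sets of size at most $30000\,\eta\nu$, and let $\gamma$ be as in Lemma~\ref{lem:tiling}. Take a power of two $t\in[\frac\gamma{16}\ln\nu,\frac\gamma8\ln\nu]$ and a prime $M\in[2\nu/t^4,4\nu/t^4]$. Then $2t+1\leq\gamma\ln M$ for large $\nu$.

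\emph{Step 1: layout.} Greedily compute $\chi:V\to[10]$ such that vertices at distance one or two in $G$ have different colors. Given a column $i_u\in[t]$ for each $u\in V$, set
\[
 \xi_u=i_u+3t\chi(u),\qquad x_e=\xi_u+\xi_v\quad\text{for }e=uv .
\]
The three edges at a vertex have distinct values $x_e$. The \emph{type} of $u$ consists of $\chi(u)$ and the set of the values $\xi_v$ of its neighbors. There are at most $10\binom93t^3=840t^3$ types, and adjacent vertices have different types.

Each type defines four \emph{families} of vertices of $G'$. Its \emph{main family} consists of the vertices $u\in V$ of that type. Its three \emph{port families} consist of their first, second and third ports, ordered by the color of the neighbor. Within a port family $f$, the difference $x_e-i_u=\xi_v+3t\chi(u)$ is a constant, which we denote by $\delta_f$. Modulo $3t$, every $x_e$ lies in $[2,2t]$, whereas $\delta_f+2t$ lies in $[2t+1,3t]$. Therefore
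\begin{equation}\label{eq:offaxis}
 x_e\neq\delta_f+2t\quad\text{for all edges $e$ and port families $f$.}
\end{equation}

Give each type its own strip of $M$ consecutive rows. Suppose that no type has more than $M$ vertices in any column, and write these vertices into distinct cells of that column of the strip. Then permute the cells of column $i$ by a permutation $\pi_i$, the same in all strips. Let $h_u$ be the resulting row of $u$. The points $c_u=(i_u,h_u)$ are distinct. A port $(u,e)$ inherits the position $c_u$.

\emph{Step 2: enumeration.} The list has one instance for each choice of
\begin{itemize}
\item a map $u\mapsto i_u$ that satisfies the supposition above, taken from an 8-wise independent family of size $\nu^{\O(1)}$ (e.g., polynomials of degree at most $7$ over a binary field, with values truncated to $\log_2t$ bits);
\item permutations $\pi_1,\dots,\pi_t$;
\item a set $R$ of at most $30000\,\eta\nu$ vertices of $G'$;
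\item for each family $f$, a set $A_f$ of rows of its strip, subject to
\begin{equation}\label{eq:budget3}
 |R|+t\sum_f|A_f|\leq k' .
\end{equation}
\end{itemize}
Both $(M!)^t$ and $2^{3360t^3M}$ are $2^{o(\nu)}$, so there are at most $2^{\epsilon\nu}$ choices. The instance will have $\sum_f|A_f|\leq k'/t=\O(\nu/\ln\nu)$ modes.

\emph{Step 3: the instance.} Take an indeterminate $\theta_f$ for each port family. We first work over the field $\K$ that they generate over $\QR$. To a vertex $u\in V$, and to a port $(u,e)$ of a family $f$, associate the lines
\[
 \Lambda_u=\{(x,i_u,h_u):x\in\K\},\qquad
 \Lambda_{u,e}=\{(x_e,\ z,\ h_u+\theta_f(z-i_u)):z\in\K\}.
\]
They meet at $P_{u,e}=(x_e,c_u)$, and these points are pairwise distinct. The two ports of an edge $e=uv$ belong to different families. So $\Lambda_{u,e}$ and $\Lambda_{v,e}$ have different slopes in the plane $x=x_e$, and they meet at a point $Q_e=(x_e,q_e)$. Each edge of $G'$ is thus represented by a point that lies on the lines of both its endpoints. The data are the points of the edges with no endpoint in $R$.

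For each family $f$ and each $a\in A_f$, one mode is confined to the following pencil of planes, with parameter $b$:
\begin{align}
 y&=a+bz &&\text{if $f$ is a main family},\label{eq:main}\\
 y&=a+\theta_f(z-2t)+b\,(x-\delta_f-2t) &&\text{if $f$ is a port family}.\label{eq:port}
\end{align}
Each pencil is a line in the parameter space, and these lines are pairwise disjoint. Indeed, two pencils \eqref{eq:main} have different values of $a$. Two pencils \eqref{eq:port} differ in the coefficient of $z$ or, within one family, in the value of $y$ at $(x,z)=(\delta_f+2t,2t)$. A plane \eqref{eq:port} that does not involve $x$ has the constant term $a-2t\theta_f$, which is not that of a plane \eqref{eq:main}.

Lemma~\ref{lem:capacity} below shows that the edges of $G'$ whose points lie on any one plane of a pencil can be covered by at most $t$ vertices. Its proof also shows that no data point has $z=0$. With \eqref{eq:offaxis}, this means that each data point $p$ lies on exactly one plane of each pencil $j$. Its parameter $b_j(p)$ is a rational function of bounded degree.

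We now replace the indeterminates by integers. We require that the $\theta_f$'s remain distinct, that the pencils remain disjoint, that the $z$-coordinates remain nonzero, and that $b_j(p)\neq b_j(p')$ whenever this holds in $\K$. This amounts to keeping $\nu^{\O(1)}$ nonzero polynomials of bounded degree from vanishing. It is achieved in polynomial time by substituting one indeterminate at a time, since only $\nu^{\O(1)}$ values turn one of the polynomials into the zero polynomial. All incidences above and the conclusion of Lemma~\ref{lem:capacity} are preserved. Finally, we pin the pencils as in (P1).

\emph{Step 4: from a fit to a cover.} If the data are fitted, take $R$ together with at most $t$ vertices for each mode. They cover $G'$, and by \eqref{eq:budget3} there are at most $k'$ of them.

\emph{Step 5: from a cover to a fit.} Let $U$ be a cover of $G'$ of size at most $k'$, and draw the map $u\mapsto i_u$ from the 8-wise independent family. For each column, count the vertices of each type, and count the members of $U$ in each family. Each of these $\O(t^4)$ counts is a sum, over a fixed set of vertices $u$, of indicators that depend only on the columns of $u$ and its three neighbors. Each indicator has mean $0$ or $t^{-4}$, whichever column is considered. Indicators of vertices at distance more than two are independent, so each count has variance at most $10\nu$. By Chebyshev's inequality, some map puts all counts within $\nu^{2/3}$ of their means. For this map, no type has more than $M$ vertices in a column. Moreover, each family $f$ has between $m_f$ and $m_f+2\nu^{2/3}$ members of $U$ in every column, for some integer $m_f\geq0$.

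In each family, select $m_f$ members of $U$ per column, and then draw the $\pi_i$'s uniformly and independently. Add independent random sets of $m_f$ cells in the columns $0$ and $t+1,\dots,2t$ of the strip, and apply Lemma~\ref{lem:tiling} with $r=2t+1$. There are at most $3360t^3<M$ families, so some outcome gives every family at least $m_f-\eta M$ disjoint tiles. Each of these tiles contains the positions of $t$ members of $U$ in the family.

Let $R$ be the rest of $U$. Then
\[
 |R|\leq3360t^3\cdot t\,(\eta M+2\nu^{2/3})\leq 3360t^4\cdot2\eta M\leq30000\,\eta\nu .
\]
Let $A_f$ be the set of rows at which the tiles of $f$ meet column $0$ if $f$ is a main family, and column $2t$ if $f$ is a port family. Since the tiles are disjoint, $A_f$ has one element per tile, and \eqref{eq:budget3} holds. For a tile of slope $\beta$, take $b=\beta$ in \eqref{eq:main}, or $b=\beta-\theta_f$ in \eqref{eq:port}. Substitution shows that this plane contains the lines of the $t$ members of the tile. Every data point comes from an edge with an endpoint in $U\setminus R$, so these planes fit the data.
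\end{proof}

\begin{lemma}\label{lem:capacity}
In the construction over $\K$, the edges of $G'$ whose points lie on a given plane \eqref{eq:main} or \eqref{eq:port} can be covered by at most $t$ vertices of $G'$.
\end{lemma}
\begin{proof}
We first prove two facts about the $(z,y)$-plane.

(a) \emph{No $q_e$ lies on a line defined over $\QR$.} Let $e=uv$, and let $\theta,\theta'$ be the indeterminates of its two ports. As $c_u$ and $c_v$ are distinct rational points, $q_e$ differs from both. So $\theta$ and $\theta'$ are the slopes from $c_u$ and $c_v$ to $q_e$, and they belong to the field generated by the two coordinates of $q_e$. These coordinates are therefore algebraically independent over $\QR$.

(b) \emph{If $o$ is a rational point with $z\in\{0,2t\}$, a line through $o$ contains $q_e$ for at most $t$ edges $e$.} Suppose that the line contains $q_e$, and keep the notation of (a). By (a), the line has a finite slope $\sigma\in\QR(\theta,\theta')$. This slope depends on $\theta$. Otherwise, $q_e$ would be the intersection of two distinct lines defined over $\QR(\theta')$, namely this one and the line of slope $\theta'$ through $c_v$, which contradicts the algebraic independence in (a). Likewise, $\sigma$ depends on $\theta'$. So $\sigma$ determines the two port families of $e$. Writing $c_u-o=(\alpha,\beta)$ and $c_v-o=(\alpha',\beta')$, with $\alpha,\alpha'\neq0$, we have
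\[
 \frac{\sigma-\theta}{\sigma-\theta'}=\frac{\beta-\theta\alpha}{\beta'-\theta'\alpha'} .
\]
Hence $\sigma$ also determines $\beta/\alpha$, and $c_u$ lies on a fixed nonvertical line. This leaves at most $t$ vertices $u$, each with at most one port in the family of $\theta$.

Now consider a plane \eqref{eq:main}. It contains the points whose $(z,y)$-projection lies on a nonvertical line through $(0,a)$. If this line contains no $c_u$, the plane contains at most $t$ points by (b). Otherwise, the line is rational and contains no $q_e$ by (a). The at most $t$ vertices $u$ with $c_u$ on the line then form the required cover.

Next, consider a plane \eqref{eq:port}. Let $O=(\delta_f+2t,\ 2t,\ a)$, and let $\K'$ be the field generated by the indeterminates other than $\theta_f$. If $e$ has a port $(u,e)$ in $f$, then $\Lambda_{u,e}$ is parallel to the plane, so the plane contains $Q_e$ only if it contains $P_{u,e}$. All the other points have coordinates in $\K'$, and we call them \emph{ordinary}. Write an ordinary point as $O+(X,Z,Y)$. Then $X\neq0$ by \eqref{eq:offaxis}, and $Z\neq0$ by (a) and because $i_u\leq t$. The point lies on the plane if and only if
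\[
 b=Y/X-\theta_f\,Z/X .
\]
Since $1$ and $\theta_f$ are linearly independent over $\K'$, $b$ determines both $Y/X$ and $Z/X$. So all ordinary points of the plane lie on one line through $O$, along which $z$ is not constant.

If the plane contains no point $P_{u,e}$, it contains only ordinary points $Q_e$, and at most $t$ of them by (b). Otherwise, the line is rational. It then contains no $Q_e$ by (a), and it contains at most one $P_{u,e}$ for each $z\in[t]$. The corresponding ports $(u,e)$ cover the edges of these points, as well as those of the remaining points $Q_e$ on the plane.
\end{proof}

The same construction settles the order of the exponent for the classical covering problem, in which vertical hyperplanes are allowed.

\begin{corollary}\label{col:cover}
Under Assumption~\ref{ass:eth}, there is a $c>0$ such that, for every fixed $D\geq4$, no algorithm decides in time $n^{cn}L^{\O(1)}$ whether a finite subset of $\QR^D$ can be covered by $n$ hyperplanes of $\R^D$. The running time $n^{\O(n)}L^{\O(1)}$ of \cite{Langerman05,Wang10} is thus optimal up to the constant in the exponent.
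\end{corollary}
\begin{proof}
Take the data and the $n=\O(\nu/\ln\nu)$ pencils of Step~3, before pinning. Pencil $j$ consists of the nonvertical planes through a line $\Gamma_j$, and these axes are distinct. The vertical plane through an axis is $z=0$ or $x=\delta_f+2t$, and it contains no data point.

Embed the space as $\R^3\times\{0\}\subset\R^4$. Choose an integer vector $\g v=(1,\alpha,\alpha^2)$ that is parallel to no plane containing two axes, and let $\Phi_j=\Gamma_j+\R\,(j\g v,1)$. A hyperplane containing $\Phi_j$ meets $\R^3\times\{0\}$ in a plane through $\Gamma_j$, and every such plane arises in this way. No hyperplane contains both $\Phi_j$ and $\Phi_{j'}$ for $j\neq j'$, since this plane would then contain two axes and be parallel to $\g v$.

Now pad the data with zeros to dimension $D$. For each $j$, add $n(D-2)+1$ points of a moment curve spanning the $(D-2)$-flat $\Phi_j\times\R^{D-4}$. A hyperplane that does not contain this flat contains at most $D-2$ of them. In a cover by $n$ hyperplanes, each flat therefore lies in a hyperplane of its own. So a cover exists if and only if one plane from each pencil suffices to fit the data. Since $n\ln n=\O(\nu)$, we conclude as in the proof of Theorem~\ref{thm:main}.
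\end{proof}

\section{Conclusions}
\label{sec:discuss}

Under the ETH, noiseless switching linear regression has time complexity $2^{\Theta(nd\log n)}$, up to a polynomial factor, for $n\geq2$ and $d\geq3$. No exact method and no approximation scheme can therefore improve on plain branching by more than a constant factor in the worst-case exponent.

For $d=1$, the problem amounts to counting the distinct ratios $y_i/x_i$, so the only dimension left open is $d=2$. This is the problem of covering points by lines in the plane, whose complexity remains between $2^{\Omega(n)}$ and $n^{\O(n)}$. Our argument does not reach it, because it needs distinct models that share all the edges of a vertex, whereas two lines share at most one point. When vertical hyperplanes are allowed, the case $D=3$ and the dependence of the exponent on $D$ also remain open.

\end{document}
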